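\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Secret Sharing below the Concentrator Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether longer shares can reduce the number of wires in a circuit that computes the shares of a perfect $(t,n)$-threshold secret sharing scheme. The secret is one field element, and every wire carries one field element. With one element per share, depth~1 requires $t(n-t+1)$ wires. We show that with longer shares, $n\cdot 2^{O(\sqrt{\log n\log\log n})}$ wires suffice in depth~1 for every $t$, even if each output depends on at most three inputs. The scheme is linear and non-explicit, over a field of characteristic two and size $2^{O(n)}$.

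We also limit the possible savings when $t/n$ is bounded away from $0$ and $1$. For every constant depth $d\ge2$, with arbitrary gates, share lengths and amounts of randomness, $\Omega(n\lambda_{d+1}(n))$ wires are necessary, where the $\lambda_d$ are the usual inverse Ackermann-type functions. Over large fields this is tight for every even $d\ge4$. In depth~1, shares of average length $\ell$ require $\Omega(n^{1+1/(16\ell+2)})$ wires.
\end{abstract}

\section{Introduction}

In a $(t,n)$-threshold \emph{secret sharing} (SS) scheme, any $t$ of $n$ parties can recover a secret, and any $t-1$ learn nothing about it. Shamir's scheme \cite{Sha79} gives each party a single field element, which is the best possible share length. The cost of computing the shares is less well understood.

When a gap is allowed between the privacy and reconstruction thresholds, very efficient schemes are known; see Druk and Ishai \cite{DI14}, Applebaum, Nir and Pinkas \cite{ANP23}, and Brehm, Ishai and Resch \cite{BIR26}.

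For exact thresholds, Li \cite{Li23} studied circuits with $t$ inputs and one output per party. He proved that such a circuit must be a concentrator, and must remain one when the secret input is deleted. He also proved that every such graph supports a scheme over a large field. For $t=cn$ and constant $d\ge3$ this gives the wire complexity $\Theta(n\lambda_d(n))$, the same as for superconcentrators \cite{DDPW83,Pud94} and for encoders of good codes \cite{GHKPV13,DL23}.

In depth~1 the concentrator condition is expensive. Every input must be wired to $n-t+1$ outputs, for a total of $t(n-t+1)$ wires. This is the familiar sparsity bound for generator matrices of MDS codes. The same quantity is Markov's lower bound for monotone contact networks computing a threshold function \cite{Mar62}, so the classical schemes built from such networks or from monotone formulas do no better.

Neither bound concerns threshold SS in general. We ask whether a dealer can save wires by handing out \emph{longer} shares than necessary. The answer depends on the depth.

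\subsection{Our results}

\textbf{Circuit model.} The inputs are a secret $s\in\F$ and any number of independent uniform elements of a finite field $\F$. A gate has unbounded fan-in and computes an arbitrary function with values in $\F$. Output gates have no outgoing wires, and each belongs to exactly one party. A party's share is the tuple of its outputs, and the \emph{length} of the share is their number. The size of the circuit is its number of wires. This is the model of \cite{Li23} without the restrictions on the numbers of inputs and outputs. All schemes are perfectly correct and perfectly private.

Our main result is that the quadratic cost in depth~1 can be removed almost entirely.

\begin{theorem}\label{thm:upper}
For all sufficiently large $n$ and all $1\le t\le n$, there is a field $\F$ of characteristic two and size $2^{O(n)}$, and a linear circuit of depth $1$ over $\F$ computing the shares of a $(t,n)$-threshold SS scheme, in which the outputs of each party have
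\[
2^{O(\sqrt{\log n\log\log n})}
\]
incoming wires in total. Moreover, every output has fan-in at most $3$.
\end{theorem}

In the language of \cite{KW93}, majority has a monotone span program over this field with $n^{1+o(1)}$ rows and at most three nonzero entries per row. We know of no earlier construction, over any field, with $o(n^2)$ nonzero entries. As in \cite{Li23}, the construction is non-explicit and the field is exponentially large.

The idea is as follows. A sparse circuit of depth~1 cannot sample a random low-degree polynomial. The dealer therefore samples arbitrary tables, and gives each party the syndromes of a few low-degree tests. What a coalition learns depends on the inputs that make all its shares zero. For a coalition of size $t$, the tables in such an input are polynomials except at a few points.

These exceptional points depend on the coalition, and they would shift the threshold by an uncontrolled amount. We hide their effect under a sparse random mask, whose rank again depends on the coalition. We then apply the same sparse map to polynomials in one fewer variable, so that the same rank enters the dimension count with the opposite sign. We repeat this until no variables remain. The ranks telescope, and the threshold is exactly $t$.

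The individual tools are standard: axis-parallel low-degree tests \cite{BFL91}, random curves as used in probabilistically checkable proofs \cite{ALMSS98}, generic coefficients as in \cite{Li23}, and the fan-in reduction of \cite{AIK06}. To our knowledge, the cancellation of ranks is new.

Our second result shows that no share length gives linear size in constant depth.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $0<c\le1/2$, and let $cn\le t\le(1-c)n$. Over any finite field, every circuit of depth $d$ computing the shares of a $(t,n)$-threshold SS scheme has $\Omega_{c,d}(n\lambda_{d+1}(n))$ wires.
\end{theorem}

For even $d\ge4$ we have $\lambda_{d+1}=\Theta(\lambda_d)$. The bound then matches the $O(n\lambda_d(n))$ construction over large fields from \cite{Li23,DDPW83}. Thus longer shares save a factor $n^{1-o(1)}$ for majority in depth~1, and at most a constant factor in depths $4,6,8,\dots$.

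The lower bound in \cite{Li23} turns the circuit graph into an encoder of a good code. Theorem~\ref{thm:upper} shows that this cannot be done for general schemes, since such an encoder needs $\Omega(n^2)$ wires in depth~1. We prove instead that a small circuit has many nested separators, and that each of them accounts for a constant amount of entropy in a typical share. The same argument shows that Theorem~\ref{thm:upper} needs shares of unbounded length.

\begin{theorem}\label{thm:tradeoff}
Let $0<c\le1/2$ and $cn\le t\le(1-c)n$. Every circuit of depth $1$ computing the shares of a $(t,n)$-threshold SS scheme with average share length at most $\ell$ has at least $\frac{c}{16}\,n^{1+1/(16\ell+2)}$ wires.
\end{theorem}

\section{Preliminaries}

\subsection{Entropy and secret sharing}

Logarithms are to base $2$, but entropy is measured in field elements, so every wire has entropy at most $1$. Let $S$ be a uniform secret, let $Y_x$ be the share of party $x\in[n]$, and let $Y_T=(Y_x)_{x\in T}$. In a $(t,n)$-threshold SS scheme,
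\begin{equation}\label{eq:ss}
H(S\mid Y_T)=1\quad\text{if }|T|<t,\qquad H(S\mid Y_T)=0\quad\text{if }|T|\ge t.
\end{equation}

For a linear circuit, call an assignment to the inputs \emph{invisible to $T$} if it makes all shares of $T$ zero. If every invisible assignment has $s=0$, then the shares of $T$ determine the secret. If some invisible assignment has $s=1$, then adding its multiples shows that the shares of $T$ have the same distribution for every secret.

\subsection{Generic coefficients}

By the Schwartz--Zippel lemma, nonzero polynomials over $\F$ whose degrees sum to less than $|\F|$ have a common non-root.

We also use Rado's theorem \cite{Rad42} in the following form. Let $(W_x)_{x\in T}$ be subspaces of a finite-dimensional vector space, with $\dim\sum_{x\in X}W_x\ge|X|$ for all $X\subseteq T$. Then there are linearly independent vectors $w_x\in W_x$, $x\in T$.

\subsection{Inverse Ackermann-type functions}

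Let $f^*(a)$ be the least number of applications of $f$ that bring $a$ to a value at most $1$. As in \cite{RS03}, put
\[
\lambda_1(a)=\lfloor\sqrt a\rfloor,\qquad \lambda_2(a)=\lceil\log a\rceil,\qquad \lambda_{d+2}=\lambda_d^*.
\]
These functions are nondecreasing and unbounded. We have $\lambda_3(a)=\Theta(\log\log a)$, and $\lambda_{d+1}=\Theta(\lambda_d)$ for even $d\ge4$ \cite{RS03}. For $a\ge2$ the definition gives
\begin{equation}\label{eq:star}
\lambda_{d+2}(a)=1+\lambda_{d+2}(\lambda_d(a))\le\lambda_d(a).
\end{equation}

\begin{definition}
Let $d$ be odd. A nondecreasing integer-valued function $\Gamma$ on the integers $a\ge2$ is \emph{$d$-tame} if $\Gamma(a)\ge a$ and $\lambda_{d+2}(\Gamma(a))\le\lambda_{d+2}(a)+O(1)$.
\end{definition}

Compositions of $d$-tame functions are $d$-tame. Squaring is $d$-tame by \eqref{eq:star}, because $\lambda_d(a^2)\le\lambda_1(a^2)=a$. Hence so is every fixed positive integer power.

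\section{Size upper bound}

In this section we prove Theorem~\ref{thm:upper}. Throughout, $n$ is sufficiently large.

Let $q$ be the least power of two with $\log q\ge\sqrt{\log n\log\log n}$. Let $\F$ be the smallest extension of $\F_q$ with $|\F|\ge8^n$. Our goal is $q^{O(1)}$ wires per party. If $t\le3q$, Shamir's scheme achieves this. Otherwise let
\begin{itemize}
\item $m\ge1$ be the largest integer with $3q^m\le t-1$;
\item $r=\lceil3\log n\rceil$;
\item $k$ be the largest power of two with $k\le q/(2mr)$.
\end{itemize}
Since $m\le\sqrt{\log n/\log\log n}$ and $q/k<4mr$, we have
\begin{equation}\label{eq:param}
k\ge2,\qquad mk\le q/8,\qquad r\le q/4,\qquad 4^m\le q,\qquad (q/k)^m=q^{O(1)}.
\end{equation}

\subsection{Tables and tests}

For $0\le j\le m$ let $G_j=\F_q^j$, so that $G_0$ is a single point. A \emph{table of level $j$} is a function $G_j\to\F$. Let $\cP_j$ be the space of tables given by polynomials over $\F$ of degree less than $k$ in each variable. It has dimension $k^j$. By \eqref{eq:param}, a nonzero member of $\cP_j$ vanishes on at most $1/8$ of $G_j$.

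Fix a partition of $\F_q$ into sets of size $k$. Their products partition $G_j$ into $(q/k)^j$ \emph{boxes}. Every function on a box extends to exactly one member of $\cP_j$.

All lines below are axis-parallel. A line is \emph{good} for a table if the table restricts to a polynomial of degree less than $k$ on it. The next lemma is a standard low-degree test, and we include the proof for the parameters we need.

\begin{lemma}\label{lem:test}
Let $\beta$ be a table of level $j$. Let $\epsilon_i$ be the fraction of lines in direction $i$ that are not good, and let $\epsilon=\epsilon_1+\dots+\epsilon_j$. If $4^j\epsilon\le1/(2q)$, then $\beta$ differs from some $f\in\cP_j$ on at most a $4^j\epsilon$ fraction of $G_j$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Put $\epsilon'=\epsilon-\epsilon_j$. The corresponding sums for the slices $\beta(\cdot,a)$, $a\in\F_q$, have average $\epsilon'$. So there is a set $A$ of $q/2$ values of $a$ for which the sum is at most $2\epsilon'$. By induction, each of these slices differs from some $f_a\in\cP_{j-1}$ on at most a fraction $\delta=2\cdot4^{j-1}\epsilon'$ of the points. Choose $A_0\subseteq A$ of size $k$, and interpolate $f\in\cP_j$ with $f(\cdot,a)=f_a$ for $a\in A_0$.

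Let $a\in A$ and $p\in G_{j-1}$. Suppose that the line $\{p\}\times\F_q$ is good and that $\beta(p,a')=f_{a'}(p)$ for all $a'\in A_0\cup\{a\}$. Then $\beta=f$ on this line, so $f(p,a)=f_a(p)$. The supposition fails for at most a fraction
\[
\epsilon_j+(k+1)\delta\le q4^j\epsilon\le1/2
\]
of the points $p$. Hence $f(\cdot,a)=f_a$ for every $a\in A$.

A good line in direction $j$ on which $\beta$ and $f$ are not identical contains fewer than $k\le q/4$ agreements. It therefore has a disagreement at more than half of the values $a\in A$. The fraction of such lines is at most $2\delta$. So $\beta$ and $f$ differ on at most a fraction $\epsilon_j+2\delta\le4^j\epsilon$ of $G_j$.
\end{proof}

Each party $x$ will be assigned a set $\cL_x$ of lines in $G_1,\dots,G_m$. It will also be assigned a curve $\gamma_x:\F_q\to G_m$, whose coordinates are polynomials over $\F_q$ of degree less than $r$. Let $\gamma_{x,j}:\F_q\to G_j$ consist of the first $j$ coordinates. For a table of level $j$, ``the curve of $x$'' means the image of $\gamma_{x,j}$.

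\begin{lemma}\label{lem:assign}
The curves and lines can be chosen so that $|\cL_x|=q^{O(1)}$ and the following hold for $1\le j\le m$.
\begin{itemize}
\item[(a)] If $E\subseteq G_j$ and $|E|\le q^j/8$, then at most $|E|$ parties $x$ satisfy $\gamma_{x,j}(\tau)\in E$ for at least $q/2$ values of $\tau$.
\item[(b)] If $|T|=t$, then $\bigcup_{x\in T}\cL_x$ contains all but a fraction $\eta=1/(2qm4^m)$ of the lines in each direction of $G_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the curves independently and uniformly. Any $r$ values of $\gamma_{x,j}$ at distinct arguments are independent and uniform. Fix $E$ as in (a), and apply Markov's inequality to the number of $r$-subsets of $\F_q$ that are mapped into $E$. A given party satisfies the condition in (a) with probability at most
\[
8^{-r}\binom qr\Big/\binom{q/2}r\le2^{-r}\le n^{-3}.
\]
The case $E=\emptyset$ is trivial, and $|G_j|\le n$. A union bound over $j$, the sets $E$ of size $u\ge1$, and the sets of $u+1$ parties shows that (a) fails with probability at most
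\[
m\sum_{u\ge1}n^u\,n^{u+1}\,n^{-3(u+1)}<1.
\]

For (b), let each party choose $\lceil2\ln n/\eta\rceil$ independent uniform lines in each level and direction. A given $T$ misses a given family of density greater than $\eta$ with probability at most $n^{-2t}$. Each direction has at most $t$ lines. So (b) fails with probability at most $m^2\,2^t\,n^t\,n^{-2t}<1$. The bound on $|\cL_x|$ follows from \eqref{eq:param}.
\end{proof}

Fix such a choice. A table $\beta$ of level $j$ \emph{passes the test of $x$} if all lines of $\cL_x$ in $G_j$ are good and $\beta\circ\gamma_{x,j}$ is a polynomial of degree less than $q/2$. This is the vanishing of $q^{O(1)}$ linear forms, each in at most $q$ entries of $\beta$. We call their values the \emph{syndrome} of $\beta$ at $x$. Every member of $\cP_j$ passes every test, since $m(k-1)(r-1)<q/2$.

\subsection{Masking the errors}

Given coefficients $\alpha_{x,\tau}\in\F$, define for a table $z$ of any level $j$
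\[
\psi_x(z)=\sum_{\tau\in\F_q}\alpha_{x,\tau}\,z(\gamma_{x,j}(\tau)),\qquad \psi_T(z)=(\psi_x(z))_{x\in T}.
\]
Let $U_j(T)\subseteq\F^T$ be the image under $\psi_T$ of the space of all tables of level $j$. A table of level $j$ can be regarded as a table of level $j+1$ that ignores its last coordinate, and this does not change $\psi_x$. Hence
\[
U_0(T)\subseteq U_1(T)\subseteq\dots\subseteq U_m(T).
\]

\begin{lemma}\label{lem:mask}
The coefficients can be chosen so that $\dim U_0(T)=1$ for every nonempty $T$, and so that the following holds. Let $|T|=t$, and let $\beta$ be a table of level $j$ that passes the test of every $x\in T$. Then there are $f\in\cP_j$ and $X\subseteq T$ such that
\begin{itemize}
\item $\beta=f$ on the curve of every $x\in T\setminus X$, and
\item $U_j(T)$ contains every vector supported on $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the matrices of $\psi_{[n]}$ on the levels $0,\dots,m$. They have at most $(m+1)4^n$ minors, each a polynomial of degree at most $n$ in the coefficients. Choose the coefficients so that every minor that is a nonzero polynomial takes a nonzero value. In particular $\sum_\tau\alpha_{x,\tau}\ne0$ for every $x$, which gives $\dim U_0(T)=1$.

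If $j=0$, take $f=\beta$ and $X=\emptyset$. Let $j\ge1$. By Lemma~\ref{lem:assign}(b), Lemma~\ref{lem:test} applies with $\epsilon\le m\eta$. It gives $f\in\cP_j$ such that $E=\{p:\beta(p)\ne f(p)\}$ has size at most $q^j/8$.

Let $X$ be the set of parties in $T$ whose curves meet $E$. For $x\in X$, the function $(\beta-f)\circ\gamma_{x,j}$ is a nonzero polynomial of degree less than $q/2$. So $\gamma_{x,j}(\tau)\in E$ for at least $q/2$ values of $\tau$. Given $X'\subseteq X$, apply Lemma~\ref{lem:assign}(a) to the set $E'$ of points of $E$ that lie on curves of $X'$. This gives $|X'|\le|E'|$. By Hall's theorem there are distinct points $p_x=\gamma_{x,j}(\tau_x)\in E$, one for each $x\in X$.

The minor with rows $X$ and columns $\{p_x\}$ equals $\pm1$ when all $\alpha_{x,\tau_x}$ are $1$ and all other coefficients are $0$. It is therefore nonzero for our choice of coefficients. As $z$ ranges over the tables supported on $E$, the vector $\psi_T(z)$ thus takes every value on $X$. It vanishes on $T\setminus X$, because those curves avoid $E$.
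\end{proof}

\subsection{The scheme}

\textbf{Setup:} Write
\begin{equation}\label{eq:digits}
t-1-\sum_{j=0}^mq^j=\sum_{j=0}^mb_jk^j
\end{equation}
with nonnegative integers $b_j$, where $b_j<k$ for $j<m$. The left side lies between $q^m$ and $3q^{m+1}$, so
\begin{equation}\label{eq:bm}
(q/k)^m\le b_m\le3q(q/k)^m.
\end{equation}
The random inputs are the entries of the following tables.
\begin{itemize}
\item For $0\le j\le m$, one \emph{mask} $z_j$ of level $j$.
\item For $0\le j\le m$, $b_j$ \emph{plain tables} of level $j$.
\item For $0\le j<m$, one \emph{linking table} $\beta_{j,B,a}$ of level $j$ for every box $B$ of $G_j$ and every $a\in\F_q$.
\end{itemize}
From now on $\beta$ denotes the tuple of all plain and linking tables. The linking tables of level $j$ define a table $\Lambda_j\beta$ of level $j+1$ by
\[
(\Lambda_j\beta)(p,a)=\beta_{j,B,a}(p),\qquad\text{where $B$ is the box containing $p$.}
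\]
For each party $x$, Lemma~\ref{lem:generic} below fixes a linear form $\phi_x(s,\beta)$. It involves only $s$ and the entries of the tables of $\beta$ on the curve of $x$. We call any form of this shape \emph{available to $x$}.

\medskip\noindent
\textbf{Sharing:} Party $x$ receives the syndrome at $x$ of every table in $\beta$, together with
\begin{align}
u_{x,j}&=\psi_x(\Lambda_j\beta)+\psi_x(z_j)\qquad(0\le j<m),\label{eq:u}\\
y_x&=\phi_x(s,\beta)+\psi_x(z_m).\label{eq:y}
\end{align}
Note that $\psi_x(\Lambda_j\beta)$ involves only linking tables of level $j$, and only their entries on the curve of $x$.

\medskip\noindent
\textbf{Reconstruction:} A coalition of size $t$ solves a linear system to find any assignment to the inputs that is consistent with its shares. It outputs the value of $s$ in that assignment.

\subsection{Correctness and privacy}

Let $\cP$ be the space of tuples $\beta$ in which every table of level $j$ lies in $\cP_j$. For a coalition $T$, define
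\[
K(T)=\{f\in\cP:\ \psi_T(\Lambda_jf)\in U_j(T)\text{ for all }0\le j<m\}.
\]
The dimensions of the spaces $U_j(T)$ may vary with $T$. The next lemma shows that the variation cancels.

\begin{lemma}\label{lem:count}
For every nonempty $T$, we have $\dim K(T)+\dim U_m(T)=t-1$.
\end{lemma}

\begin{proof}
By interpolation on boxes, $\Lambda_j$ is a bijection from the tuples of polynomial linking tables of level $j$ to the space of \emph{all} tables of level $j+1$. So these tuples form a space of dimension $q^{j+1}$, which $\psi_T\Lambda_j$ maps onto $U_{j+1}(T)$. The preimage of $U_j(T)$ has dimension
\[
q^{j+1}-\dim U_{j+1}(T)+\dim U_j(T).
\]
The conditions for different $j$ involve different tables, and the plain tables are unconstrained. Summing over $j$ gives
\[
\dim K(T)=\sum_{j=0}^mb_jk^j+\sum_{j=1}^mq^j-\dim U_m(T)+\dim U_0(T).
\]
Now use $\dim U_0(T)=1$ and \eqref{eq:digits}.
\end{proof}

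Put $K'(T)=\{0\}\times K(T)$ if $|T|=t-1$, and $K'(T)=\F\times K(T)$ if $|T|=t$. Write $\phi_T=(\phi_x)_{x\in T}$.

\begin{lemma}\label{lem:generic}
There are available forms $\phi_x$ such that, for every $T$ of size $t-1$ or $t$, the map $\phi_T$ induces a bijection $K'(T)\to\F^T/U_m(T)$.
\end{lemma}

\begin{proof}
The two spaces have the same dimension by Lemma~\ref{lem:count}. In fixed bases, the determinant of the map is a polynomial of degree at most $n$ in the coefficients of the forms. There are at most $2^n$ sets $T$, and $n2^n<|\F|$. So it suffices to find suitable forms for each $T$ separately.

Choose $T'\subseteq T$ whose unit vectors form a basis of $\F^T/U_m(T)$, and put $\phi_x=0$ for $x\notin T'$. We need the forms $\phi_x$, $x\in T'$, to be linearly independent on $K'(T)$. Let $W_x$ be the space of restrictions to $K'(T)$ of the forms available to $x$. We verify Rado's condition for each nonempty $X\subseteq T'$.

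\smallskip\noindent
\textbf{Case 1: $|X|\le q^m/8$.} By Lemma~\ref{lem:assign}(a), the curves of $X$ cover at least $|X|$ points of $G_m$. Some box contains at least $|X|(k/q)^m$ of them. The values of the $b_m$ plain tables of level $m$ at these points are linearly independent forms on $K'(T)$. By \eqref{eq:bm}, there are at least $|X|$ such forms.

\smallskip\noindent
\textbf{Case 2: $|X|>q^m/8$.} Suppose that $(s,f)\in K'(T)$ is annihilated by $W_x$ for every $x\in X$. Then $s=0$, and every table of $f$ vanishes on the curves of $X$. In particular the tables of level $0$ are zero. A nonzero member of $\cP_j$, $j\ge1$, has at most $q^j/8$ zeros. By Lemma~\ref{lem:assign}(a), it vanishes on the curves of at most $q^j/8<|X|$ parties. Hence $f=0$, and
\[
\dim\sum_{x\in X}W_x=\dim K'(T)=|T'|\ge|X|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Correctness:} Let $|T|=t$, and let $(s,\beta,z_0,\dots,z_m)$ be invisible to $T$. Every table in $\beta$ passes the tests of $T$. Replace these tables one at a time by the polynomials given by Lemma~\ref{lem:mask}, and call the result $f\in\cP$.

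Consider the replacement of one table of level $j$, with exceptional set $X$. It changes $\phi_T(s,\beta)$ by a vector supported on $X$, hence by a member of $U_j(T)\subseteq U_m(T)$. If the table is a linking table, it also changes $\psi_T(\Lambda_j\beta)$ by a member of $U_j(T)$, for the same reason. It changes no other vector $\psi_T(\Lambda_i\beta)$. Since \eqref{eq:u} and \eqref{eq:y} vanish on $T$, we obtain
\[
\psi_T(\Lambda_jf)\in U_j(T)\quad(0\le j<m),\qquad \phi_T(s,f)\in U_m(T).
\]
Thus $(s,f)\in K'(T)$, and Lemma~\ref{lem:generic} gives $s=0$.

\medskip\noindent
\textbf{Privacy:} Let $|T|=t-1$. By Lemma~\ref{lem:generic} there is $f\in K(T)$ with
\[
\phi_T(1,f)=\phi_T(1,0)+\phi_T(0,f)\in U_m(T).
\]
Set $s=1$ and $\beta=f$, so that all syndromes vanish. Choose $z_m$ to make \eqref{eq:y} zero on $T$. Since $f\in K(T)$, we can choose each $z_j$ with $j<m$ to make \eqref{eq:u} zero on $T$. This assignment is invisible to $T$ and has $s=1$.

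\medskip\noindent
\textbf{Size estimation:} Every output is a linear form in the inputs, so the depth is $1$. By \eqref{eq:param} and \eqref{eq:bm}, there are $q^{O(1)}$ tables. Each of them contributes $q^{O(1)}$ wires to each party.

Finally we reduce the fan-in as in \cite{AIK06}. Suppose an output is $v_1+\dots+v_h$ with $h>3$, where each $v_i$ is a multiple of one input. Replace it by
\[
v_1+\rho_1,\quad v_2-\rho_1+\rho_2,\quad\dots,\quad v_h-\rho_{h-1},
\]
where the $\rho_i$ are fresh random inputs. This tuple is uniform subject to its sum, so correctness and privacy are preserved. The number of wires grows by a factor of at most $3$.
\end{proof}

\section{Size lower bounds}

\subsection{Information inequalities}

We first show that a small set of shares is strongly correlated with every large set. The argument is a form of the independent sequence method \cite{BDDV97}.

\begin{lemma}\label{lem:corr}
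If $X,T\subseteq[n]$ are disjoint, $|X|\le t$ and $|T|=t-1$, then $I(Y_X;Y_T,S)\ge|X|$.
\end{lemma}

\begin{proof}
List $X$ as $x_1,x_2,\dots$, and let $X_i=\{x_1,\dots,x_{i-1}\}$. Choose $T_i\subseteq T$ of size $t-i$, so that $|X_i\cup T_i|=t-1$. By the chain rule and \eqref{eq:ss},
\[
I(Y_X;Y_T,S)=\sum_iI(Y_{x_i};Y_T,S\mid Y_{X_i})\ge\sum_iI(Y_{x_i};S\mid Y_{X_i\cup T_i})=|X|.\qedhere
\]
\end{proof}

In the graph of the circuit, merge the outputs of each party into a single sink. For a set $V$ of non-sink vertices, let $Z_V$ be the tuple of their values. Two parties are \emph{$V$-linked} if they are equal, or if some input outside $V$ has paths to both that avoid $V$.

The next lemma selects outputs that depend on disjoint inputs after conditioning. This is a familiar step in sampling lower bounds \cite{Vio12}.

\begin{lemma}\label{lem:step}
Let $0<c\le1/2$ and $cn\le t\le(1-c)n$. Let $V'\subseteq V$, where $V$ contains the secret input and contains $g$ gates. Let $P$ be a set of at least $(1-c/4)n$ parties, each of which is $V$-linked to at most $\Delta$ members of $P$. If
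\begin{equation}\label{eq:step}
1+|V'|+g\le\frac{cn}{16\Delta},
\end{equation}
then $\sum_{x\in[n]}I(Y_x;Z_V\mid Z_{V'})\ge n/8$.
\end{lemma}

\begin{proof}
Suppose not. Then at least $n/2$ members of $P$ have $I(Y_x;Z_V\mid Z_{V'})<1/2$. Among them, greedily choose a set $X=\{x_1,\dots,x_\mu\}$ of pairwise unlinked parties, where
\[
\mu=\lfloor cn/(4\Delta)\rfloor\ge cn/(8\Delta).
\]
At least $(1-c/2)n$ members of $P$ are linked to no member of $X$. Let $T$ consist of $t-1$ of them. Write $X_i=\{x_1,\dots,x_{i-1}\}$.

Write $Z_V=(A,Z)$, where $A$ lists the inputs in $V$ and $Z$ lists the gates. Let $R_i$ be the tuple of inputs with a path to $x_i$ that avoids $V$, and define $R_0$ in the same way for $T$. The tuples $A,R_0,\dots,R_\mu$ consist of disjoint sets of inputs, so they are independent. Also, $Y_{x_i}$ is a function of $(R_i,A,Z)$, and $Y_T$ is a function of $(R_0,A,Z)$. Therefore
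\begin{align*}
\sum_{i=1}^\mu H(Y_{x_i}\mid Z_V)-H(Y_X\mid Y_T,Z_V)
&=\sum_{i=1}^\mu I(Y_{x_i};Y_T,Y_{X_i}\mid A,Z)\\
&\le\sum_{i=1}^\mu I(R_i;R_0,\dots,R_{i-1},Z\mid A)\\
&=\sum_{i=1}^\mu I(R_i;Z\mid A,R_0,\dots,R_{i-1})\le H(Z)\le g.
\end{align*}
We also have $H(Y_X)\le|V'|+\sum_iH(Y_{x_i}\mid Z_{V'})$. Since $\mu\le t$ and $Z_V$ includes $S$, Lemma~\ref{lem:corr} gives
\[
\mu\le H(Y_X)-H(Y_X\mid Y_T,Z_V)\le|V'|+g+\sum_{i=1}^\mu I(Y_{x_i};Z_V\mid Z_{V'})\le|V'|+g+\frac\mu2.
\]
So $|V'|+g\ge cn/(16\Delta)$, which contradicts \eqref{eq:step}.
\end{proof}

\begin{corollary}\label{cor:chain}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_L$, and suppose that $\sum_xH(Y_x)\le\ell n$. Then at most $8\ell$ of the pairs $(V,V')=(V_i,V_{i+1})$ satisfy the hypotheses of Lemma~\ref{lem:step}.
\end{corollary}

\begin{proof}
For each $x$, the sum $\sum_iI(Y_x;Z_{V_i}\mid Z_{V_{i+1}})$ telescopes and is at most $H(Y_x)$.
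\end{proof}

Note that $\sum_xH(Y_x)$ is at most the total length of the shares, and also at most the number of wires.

\subsection{Depth 1}

For comparison with Theorem~\ref{thm:upper}, we first recall the standard argument for shares of length one. It shows that extra randomness alone does not produce the savings.

\begin{proposition}
If every share has length $1$, a circuit of depth $1$ has at least $t(n-t+1)$ wires.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:corr} with $|X|=1$, any $t$ shares determine all the others. So two different share vectors differ in at least $n-t+1$ places, and every input that affects the shares has fan-out at least $n-t+1$. There are at least $t$ such inputs, because \eqref{eq:ss} implies $H(Y_{[t]})\ge t$ \cite[Theorem~5]{Li23}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let the circuit have $wn$ wires. Every party has an incoming wire, so $w\ge1$. Put $\rho=240w^2/c^2$. Let $V_i$ consist of the secret and all inputs of fan-out greater than $\rho^i$. Let $P$ be the set of parties with at most $4w/c$ incoming wires, so that $|P|\ge(1-c/4)n$.

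Each member of $P$ is $V_i$-linked to at most $\Delta=5w\rho^i/c$ parties, and $V_i$ contains no gates. If $i\ge0$ and $\rho^{i+1}\le n$, then
\[
1+|V_{i+1}|\le2+\frac{wn}{\rho^{i+1}}\le\frac{3wn}{\rho^{i+1}}=\frac{cn}{16\Delta}.
\]
Corollary~\ref{cor:chain} gives $\lfloor\log_\rho n\rfloor\le8\ell$. Hence $\rho^{8\ell+1}>n$, and so $w>\frac c{16}n^{1/(16\ell+2)}$.
\end{proof}

\subsection{Higher depth}

In a layered graph with layers $0,\dots,d$, call the vertices of the first and last layers \emph{terminals}, and call the other vertices \emph{inner}. Two terminals are \emph{joined} if a directed path leads from one to the other.

The next lemma is a variant of the graph lemma of Raz and Shpilka \cite{RS03}, and its proof is the degree-gap induction of \cite{DDPW83,Pud94}. We need a quadratic dependence on $D$, and an upper bound on $D$ that does not involve $n$.

\begin{lemma}\label{lem:graph}
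For every odd $d$ there is a $d$-tame function $\Gamma_d$ with the following property. Let $a\ge2$ be an integer, and consider a layered graph of depth $d$ with at most $an$ edges. Then for some integer $1\le D\le\Gamma_d(a)$, one can delete at most $n/a$ terminals and at most $n/(aD)^2$ inner vertices so that each remaining terminal is joined to at most $D$ others.
\end{lemma}

\begin{proof}
For $d=1$, take $D=\Gamma_1(a)=2a^2$ and delete the terminals of degree greater than $D$.

Assume the lemma for $d$, and consider a graph of depth $d+2$. Its \emph{core} is the graph on the layers $1,\dots,d+1$. An edge outside the core is an \emph{outer edge}. The \emph{outer degree} of a core terminal is its number of outer edges. Put
\[
a_0=4a^2,\qquad a_{i+1}=\Gamma_d(a_i^4)^4,\qquad \Gamma_{d+2}(a)=a_{4a^2}.
\]
For some $i<4a^2$, at most $n/(4a)$ outer edges meet core terminals of outer degree in $(a_i,a_{i+1}]$. Fix this $i$, and apply the induction hypothesis to the core with parameter $a_i^4$. We obtain an integer $D'$, a set $Q$ of at most $n/a_i^4$ core terminals, and a set $W$ of at most $n/(a_i^4D')^2$ inner vertices. Note that $(a_i^4D')^2\le a_{i+1}$. Put $D=a_i^2D'$, so that $D\le\Gamma_{d+2}(a)$.

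Delete $W$ and the core terminals of outer degree greater than $a_{i+1}$. The number of these inner vertices is at most
\[
\frac{(1+a)n}{(a_i^4D')^2}\le\frac n{(aD)^2}.
\]
Also delete every terminal of the whole graph that
\begin{itemize}
\item has degree greater than $a_0$, or
\item is adjacent to a vertex of outer degree in $(a_i,a_{i+1}]$, or
\item is adjacent to a vertex of $Q$ of outer degree at most $a_i$.
\end{itemize}
Each item accounts for at most $n/(4a)$ terminals. A surviving path between terminals avoids $Q\cup W$, and it enters and leaves the core at vertices of outer degree at most $a_i$. So each remaining terminal is joined to at most $a_0D'a_i\le D$ others.

It remains to check tameness. The map $b\mapsto\Gamma_d(b^4)^4$ is $d$-tame, so
\[
\lambda_{d+2}(\Gamma_{d+2}(a))\le\lambda_{d+2}(a_0)+O(a^2)=O(a^2).
\]
By \eqref{eq:star} and the tameness of fixed powers, $\lambda_{d+4}(\Gamma_{d+2}(a))\le\lambda_{d+4}(a)+O(1)$. The function $\Gamma_{d+2}$ is nondecreasing and satisfies $\Gamma_{d+2}(a)\ge a$, so it is $(d+2)$-tame.
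\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat even $d$. For odd $d\ge3$, apply the result in depth $d+1$ and use $\lambda_{d+2}=\Theta(\lambda_{d+1})$.

Remove constant gates and gates that lead to no output. Subdivide the wires to obtain a layered graph, with the inputs in layer $0$ and the parties in layer $d$. This multiplies the size by at most $d$. Let $w$ be the least positive integer such that the graph has at most $wn$ edges. Put
\[
a_0=\lceil12w/c\rceil,\qquad a_{i+1}=\Gamma_{d-1}(a_i^4)^4,\qquad L=2a_0.
\]
We will show that $a_L>n$. By tameness this gives
\[
\lambda_{d+1}(n)\le\lambda_{d+1}(a_0)+O_d(L)=O_d(w/c),
\]
which proves the theorem. Suppose, then, that $a_L\le n$.

\medskip\noindent
\textbf{The separators.} For $0\le i<L$, apply Lemma~\ref{lem:graph} to the layers $0,\dots,d-1$ with parameter $a_i^4$. We obtain an integer $D_i$, a set $Q_i$ of terminals, and a set $W_i$ of inner vertices. Put $M_i=(a_i^4D_i)^2$, so that $M_i\le a_{i+1}\le n$.

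Let $N_i$ consist of $W_i$, the inputs in $Q_i$, and the gates of layer $d-1$ with fan-out greater than $a_{i+1}$. Then $N_i$ contains at most $(1+w)n/M_i$ gates and at most $n/a_i^4$ inputs, so $|N_i|\le n/a_i$. For $0\le i\le L$, let $V_i$ consist of the secret input and all $N_j$ with $i\le j<L$. Since $a_{j+1}\ge2a_j$, we have
\[
\sum_{j>i}|N_j|\le2n/a_{i+1}\le2n/M_i.
\]
If $g_i$ is the number of gates in $V_i$, it follows that
\begin{equation}\label{eq:sizes}
1+|V_{i+1}|+g_i\le(7+w)n/M_i.
\end{equation}

\medskip\noindent
\textbf{The links.} Call $i$ \emph{sparse} if at most $cn/12$ edges leave the gates of layer $d-1$ with fan-out in $(a_i,a_{i+1}]$. These intervals are disjoint, so at least $L-12w/c\ge a_0$ indices are sparse. For a sparse $i$, let $P$ be the set of parties that
\begin{itemize}
\item have at most $a_0$ incoming edges,
\item are adjacent to no gate with fan-out in $(a_i,a_{i+1}]$, and
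\item are adjacent to no gate of $Q_i$ with fan-out at most $a_i$.
\end{itemize}
Each condition excludes at most $cn/12$ parties, so $|P|\ge(1-c/4)n$.

A path from an input to $P$ that avoids $V_i$ also avoids $Q_i\cup W_i$, and its vertex in layer $d-1$ has fan-out at most $a_i$. Along such paths, a member of $P$ is reached by at most $a_0D_i$ inputs, and an input reaches at most $a_iD_i$ members of $P$. So each member of $P$ is $V_i$-linked to at most $\Delta=2(a_iD_i)^2$ members of $P$.

Since $a_i^6\ge32(7+w)/c$, the right side of \eqref{eq:sizes} is at most $cn/(16\Delta)$. Hence Lemma~\ref{lem:step} applies to $(V_i,V_{i+1})$ for at least $a_0>8w$ indices $i$. This contradicts Corollary~\ref{cor:chain}, because $\sum_xH(Y_x)\le wn$.
\end{proof}

\section{Conclusion}

Over suitable large fields, longer shares reduce the cost of exact threshold sharing in depth~1 to $n^{1+o(1)}$ wires. For thresholds bounded away from $0$ and $n$ by a constant fraction, they do not give linear size in any constant depth. Over large fields they leave the order of growth unchanged in every even depth $d\ge4$.

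Several cases remain open. For majority in depth~1, the proof of Theorem~\ref{thm:tradeoff} with $\ell=w$ gives only $\Omega(n\log n/\log\log n)$ wires. In depth~2 and in odd depths $d\ge3$, Theorem~\ref{thm:lower} does not match the known constructions. We also do not know whether Theorem~\ref{thm:upper} holds over fields of polynomial size, or whether shares of constant length allow $o(n^2)$ wires in depth~1.

\begin{thebibliography}{GHKPV13}

\bibitem[AIK06]{AIK06} B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in $\mathrm{NC}^0$. \emph{SIAM J. Comput.} 36(4), 2006.

\bibitem[ALMSS98]{ALMSS98} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.

\bibitem[ANP23]{ANP23} B. Applebaum, O. Nir and B. Pinkas. How to recover a secret with $O(n)$ additions. \emph{CRYPTO}, 2023.

\bibitem[BDDV97]{BDDV97} C. Blundo, A. De Santis, R. De Simone and U. Vaccaro. Tight bounds on the information rate of secret sharing schemes. \emph{Des. Codes Cryptogr.} 11, 1997.

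\bibitem[BFL91]{BFL91} L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput. Complexity} 1, 1991.

\bibitem[BIR26]{BIR26} M. Brehm, Y. Ishai and N. Resch. Fast bounded-independence functions and their duals. arXiv:2606.07009, 2026.

\bibitem[DDPW83]{DDPW83} D. Dolev, C. Dwork, N. Pippenger and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. \emph{STOC}, 1983.

\bibitem[DI14]{DI14} E. Druk and Y. Ishai. Linear-time encodable codes meeting the Gilbert--Varshamov bound and their cryptographic applications. \emph{ITCS}, 2014.

\bibitem[DL23]{DL23} A. Drucker and Y. Li. On the minimum depth of circuits with linear number of wires encoding good codes. \emph{COCOON}, 2023; arXiv:2402.00378.

\bibitem[GHKPV13]{GHKPV13} A. G\'al, K. A. Hansen, M. Kouck\'y, P. Pudl\'ak and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. \emph{IEEE Trans. Inform. Theory} 59(10), 2013.

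\bibitem[KW93]{KW93} M. Karchmer and A. Wigderson. On span programs. \emph{Structure in Complexity Theory}, 1993.

\bibitem[Li23]{Li23} Y. Li. Secret sharing on superconcentrator. arXiv:2302.04482, 2023.

\bibitem[Mar62]{Mar62} A. A. Markov. On minimal switching-and-rectifier networks for monotone symmetric functions (in Russian). \emph{Problemy Kibernetiki} 8, 1962.

\bibitem[Pud94]{Pud94} P. Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica} 14(2), 1994.

\bibitem[Rad42]{Rad42} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.

\bibitem[RS03]{RS03} R. Raz and A. Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. \emph{SIAM J. Comput.} 32(2), 2003.

\bibitem[Sha79]{Sha79} A. Shamir. How to share a secret. \emph{Commun. ACM} 22(11), 1979.

\bibitem[Vio12]{Vio12} E. Viola. The complexity of distributions. \emph{SIAM J. Comput.} 41(1), 2012.

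\end{thebibliography}

\end{document}
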